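# LASSO Tuning Below the Noise Level in Systems of Time Series Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint penalty level for a system of LASSO regressions can be obtained by block bootstrapping the residuals of a pilot fit. The pilot suggested for this purpose uses half of the penalty that oracle inequalities require. We determine what the procedure does with $n$ observations and $K=n^\gamma$ regressors. For general predetermined designs the pilot is consistent when $\gamma\le 4/3$. For Gaussian time series regressors and larger $\gamma$, it acts on the errors as a linear filter and shrinks all estimated long-run variances by an explicit factor. This gives the limiting coverage of the bootstrap and the phase diagram of the final estimator. In a range of dimensions the joint penalty attains the near-oracle rate while equation-by-equation penalties are inconsistent. In a diagonal vector autoregression, overfitting attenuates the autoregressive coefficients by an amount given in closed form, and de-biasing does not remove the error. With as many equations as regressors, a second pass of the algorithm restores the near-oracle rate for exogenous Gaussian regressors in every polynomial dimension.

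*JEL classification*: C12, C32, C55

*Keywords*: LASSO, time series, system of equations, penalty selection, multiplier block bootstrap, phase transition

## 1 Introduction

Large vector autoregressions (VARs) and spillover networks are often estimated by running one LASSO regression for each of $J$ series. Chernozhukov, Härdle, Huang and Wang (2021), henceforth CHHW, propose one penalty level for the whole system. They fit a pilot LASSO to each equation, estimate long-run variances from its residuals, and bootstrap the largest of the $JK$ standardized scores. The penalty they suggest for the pilot is $c'=0.5$ times the Gaussian bound on the largest score. Their oracle inequalities need a factor above one, and their bootstrap theorems use either the true errors or a pilot that is assumed to be accurate.

The first question is whether such a pilot is good enough. It will fit some noise, so its residuals are too small, and so is the penalty computed from them. We ask at which dimension this starts to matter and what happens afterwards.

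The second question is what pooling the equations achieves. With ideal penalties it only replaces $\log K$ by $\log(JK)$ in the error bound. For the feasible algorithm the comparison turns out to be very different.

We make three contributions.

1. We describe the LASSO at every penalty of order $\sqrt{\log n}$. An oracle inequality for arbitrary predetermined regressors (Theorem 1) is matched by exact limits for Gaussian regressors (Theorem 2).
2. We carry these limits through the long-run variance estimator and the bootstrap (Theorems 3 and 4). With $c'=0.5$ and independent series, the bootstrap has its nominal coverage if and only if $K=o\{n^{4/3}(\log n)^{-5/6}\}$. With $J=K$ and CHHW's constants, the final estimator is near-oracle up to about $K=n^{2.53}$ and inconsistent beyond about $n^{4.50}$. Without pooling, these exponents are $1.43$ and $2.22$.
3. We show that in a VAR the damage reaches the coefficients themselves (Theorem 5). Fitting irrelevant persistent regressors makes the residual serially correlated, and the own-lag coefficient absorbs that correlation.

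Penalties computed from residuals appear in Belloni et al. (2012), Sun and Zhang (2012), Lederer and Vogt (2021) and, for time series, Adamek, Smeekes and Wilms (2023). Fan, Guo and Hao (2012) showed that spurious regressors bias variance estimates downwards. Sun and Zhang (2013) and Bellec, Lecué and Tsybakov (2018) obtain oracle inequalities for penalties of order $\sqrt{\log(K/s)}$, where $s$ is the sparsity. The closest work on small penalties is Bellec (2018), who identifies a critical tuning parameter and bounds the error from below when the penalty is smaller. Parts (i) and (ii) of Theorem 2 are time series counterparts of these results. Our main interest is the further regime in which the fit absorbs a fixed share of the noise, and the feedback of this into the next penalty.

Exact LASSO asymptotics are known for independent rows and $K$ proportional to $n$ (Bayati and Montanari, 2012; Miolane and Montanari, 2021; Celentano, Montanari and Wei, 2023). From the last two papers we borrow the method of locating a solution by Gaussian comparison and strong convexity. The scale $\sqrt{\log(K/n)}$ is familiar from random polytopes (Gluskin, 1989) and from minimum $\ell_1$-norm interpolation (Koehler et al., 2021; Wang, Donhauser and Yang, 2022). In the latter setting, with independent data, overfitting is compatible with consistent coefficients. Theorem 5 shows that this fails in an autoregression, through a bias reminiscent of Nickell (1981). The proof of Theorem 1 adapts the randomized quantization argument of Barron et al. (2008).

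We write $|v|$, $|v|_1$ and $|v|_\infty$ for the Euclidean, $\ell_1$ and maximum norms, $\mathrm E_n$ for the time average, and $\bar\Phi=1-\Phi$ for the normal tail. Put $L=\log n$ and $\langle f\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}f$. Coordinatewise soft thresholding at $a$ is $\mathrm{soft}(v,a)$. Limits of random quantities are in probability.

Section 2 presents the model and Section 3 the algorithm. Section 4 contains the theorems, and Section 5 evaluates them at CHHW's constants. All proofs are in the supplementary material.

## 2 The System Model

Consider
$$Y_{j,t}=X_t^\top\beta_j^0+\varepsilon_{j,t},\qquad X_t\in\mathbb R^K,\quad j\le J,\quad t\le n .$$
The scores are $S_{jk}=n^{-1/2}\sum_tX_{k,t}\varepsilon_{j,t}$, and the prediction norm is $|\delta|_{pr}=\{\mathrm E_n(X_t^\top\delta)^2\}^{1/2}$. The exact results use the following conditions, where $M$ is a constant.

**(A1)** $(X_t)$ is centered, stationary and Gaussian, with $\mathrm E X_{k,t}X_{k',t+h}=\Sigma_{kk'}R_h$ and $\Sigma_{kk}=R_0=1$. The sequence $(R_h)$ is fixed and $\sum_h|hR_h|<\infty$. The function $f_X(\omega)=\sum_hR_he^{ih\omega}$ and the eigenvalues of $\Sigma$ lie in $[1/M,M]$.

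**(A2)** The errors are independent of the regressors, and $\varepsilon_{j,t}=\sum_{h\ge0}\pi_h\zeta_{j,t-h}$ for a fixed nonzero sequence with $\sum_h(1+h)|\pi_h|<\infty$. For each $j$ the $\zeta_{j,t}$ are i.i.d., with mean zero, variance one and sub-Gaussian norm at most $M$. Dependence across $j$ is unrestricted.

**(A3)** Each $\beta^0_j$ has at most $s$ nonzero entries, where $s\ge1$, and
$$\frac{\log K}{L}\to\gamma\in(0,\infty),\qquad \frac{\log J}{L}\to\theta\in[0,\infty),\qquad\frac{\log s}{L}\to\upsilon\in[0,1).$$

Let $R=(R_{t-t'})_{t,t'\le n}$ and $f_\varepsilon(\omega)=|\sum_h\pi_he^{ih\omega}|^2$. Every score has long-run variance $\Psi^2=\langle f_Xf_\varepsilon\rangle$.

**Example 1 (Many regressions).** Conditions (A1) and (A2) allow regressors that are AR(1) in time with $\Sigma_{kk'}=2^{-|k-k'|}$, together with ARMA errors that share common shocks.

**Example 2 (Diagonal VAR).** Let $Y_{j,t}=\phi Y_{j,t-1}+\varepsilon_{j,t}$ be stationary, with $0<\phi<1$ and errors i.i.d. $\mathrm N(0,1-\phi^2)$ over $j$ and $t$. Take $X_t=Y_{t-1}$, so that $J=K$ and $\Psi^2=1-\phi^2$. The own lag violates (A2), and we treat this model separately.

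## 3 Penalty Selection from Pilot Residuals

It is convenient to measure penalties on the scale of the scores. The LASSO with *thresholds* $\mu_{jk}$ is
$$\hat\beta_j\in\arg\min_\beta\ \mathrm E_n(Y_{j,t}-X_t^\top\beta)^2+\frac{2}{\sqrt n}\sum_k\mu_{jk}|\beta_k| .$$
In CHHW's notation, $\mu_{jk}=\lambda\Psi_{jk}/(2\sqrt n)$. Divide the sample into $l_n$ consecutive blocks $I_i$ of length $b_n=n/l_n$. Their algorithm, with constants $c,c'>0$ and $\alpha,\alpha'\in(0,1)$, is the following.

- **S1.** Fit the pilot with thresholds $\Psi a_n$, where $a_n=c'\Phi^{-1}\{1-\alpha'/(2K)\}$.
- **S2.** From the residuals $r_{j,t}$, form $U_{jk,i}=n^{-1/2}\sum_{t\in I_i}X_{k,t}r_{j,t}$ and the loadings $\hat\Psi_{jk}=(\sum_iU_{jk,i}^2)^{1/2}$.
- **S3.** Let $q$ be the conditional $(1-\alpha)$-quantile of $\max_{j,k}|\sum_ie_{j,i}U_{jk,i}|/\hat\Psi_{jk}$, where the $e_{j,i}$ are i.i.d. $\mathrm N(0,1)$.
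- **S4.** Refit with thresholds $cq\hat\Psi_{jk}$.

CHHW leave the preliminary loadings and the long-run variance estimator to the user. We give the pilot the true loadings, and in S2 we use the block estimator from their theoretical section. *Separate penalties* means that S3 is carried out for each $j$ alone. The block length satisfies:

**(A4)** $b_n/L^2\to\infty$, and $b_n=O(n^{\eta_0})$ for some $\eta_0<1/2$.

Possibly random thresholds have *level* $\ell>0$ if
$$\max_{j,k}\big|\mu_{jk}^2/(2\Psi^2L)-\ell\big|\to0 .$$
About $n^{\gamma-\ell}$ scores per equation then exceed their threshold. The pilot has level $\ell_0=c'^2\gamma$. Define
$$\rho(\ell)=\Big\{\frac{\ell}{\max(\ell,\gamma-1)}\Big\}^{1/2}.$$

## 4 Main Theorems

### 4.1 An Oracle Inequality at Every Penalty Level

Our first result uses neither (A1) nor (A2). Let $T_j$ be the support of $\beta_j^0$. As in CHHW, let $\kappa_j(\bar c)$ be the infimum of $|T_j|^{1/2}|\delta|_{pr}/|\delta_{T_j}|_1$ over $\delta\ne0$ with $|\delta_{T_j^c}|_1\le\bar c|\delta_{T_j}|_1$.

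**Theorem 1 (Predetermined regressors).** Suppose that, for some filtration, $X_t$ is $\mathcal F_{t-1}$-measurable, $\varepsilon_{j,t}$ is $\mathcal F_t$-measurable, and $\mathrm E(e^{u\varepsilon_{j,t}}\mid\mathcal F_{t-1})\le e^{\sigma^2u^2/2}$ for all $u$. Fix $a>0$, $c_0>1$ and $\epsilon\in(0,1)$, and put
$$\bar m=\max_k\frac{1+\mathrm E_nX_{k,t}^2}{2},\qquad N=K\log\coth\frac{a^2}4+\log\frac J\epsilon,\qquad\bar c=\frac{c_0+1}{c_0-1}.$$
With probability at least $1-\epsilon$, for all $j$ and every common threshold $\mu>0$,
$$|\hat\beta_j-\beta_j^0|_{pr}\le\Big(1-\frac{\mu}{c_0\bar m\sigma a}\Big)_+(\mathrm E_n\varepsilon_{j,t}^2)^{1/2}+\sigma\sqrt{\frac{2N}n}+\frac{2\mu}{\kappa_j(\bar c)}\sqrt{\frac{|T_j|}{n}} .$$

**Corollary 1.** Assume in addition (A3), $\max_k\mathrm E_nX_{k,t}^2\le1+o_P(1)$, $\max_j\mathrm E_n\varepsilon_{j,t}^2\le\sigma^2+o_P(1)$, and $\max_j\kappa_j(\bar c)^{-1}=O_P(1)$ for each fixed $\bar c$. Let $\mu^2/(2\sigma^2L)\to\ell>0$. Then
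$$\max_j|\hat\beta_j-\beta_j^0|_{pr}\le\sigma\{1-\rho(\ell)\}+o_P(1).$$
If $\ell>\gamma-1$, the square of the left side is $O_P(n^{\gamma-1-\ell+\eta}+sL/n)$ for every $\eta>0$.

A pilot with $c'=0.5$ is therefore consistent for $\gamma\le4/3$. No eigenvalue condition is needed on the many spurious regressors it selects.

### 4.2 Residuals Below the Noise Level

**Theorem 2 (The LASSO as a linear filter).** Assume (A1)–(A3), and let the thresholds have level $\ell$. Let $\tau\ge0$ be the unique solution of
$$\Big\langle\frac{f_Xf_\varepsilon}{(1+\tau f_X)^2}\Big\rangle=\rho(\ell)^2\Psi^2 .\tag{1}$$
Then the residual vectors satisfy
$$\max_j\,n^{-1/2}\big|r_j-(I+\tau R)^{-1}\varepsilon_j\big|\to0 .\tag{2}$$
Moreover, uniformly in $j$:

(i) if $\ell>\gamma-\upsilon$, then $|\hat\beta_j-\beta_j^0|_{pr}^2=O_P(sL/n)$;

(ii) if $\gamma-1\le\ell<\gamma-\upsilon$, then $|\hat\beta_j-\beta_j^0|_{pr}^2=n^{\gamma-1-\ell+o_P(1)}$;

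(iii) if $\ell<\gamma-1$, then $|\hat\beta_j-\beta_j^0|_{pr}^2\to\big\langle\tau^2f_X^2f_\varepsilon/(1+\tau f_X)^2\big\rangle>0$.

**Comment 4.1.** In case (iii) the LASSO removes noise mostly at the frequencies where the regressors have power, as a Wiener filter does. For serially independent Gaussian data the limit in (iii) is $\sigma^2\{1-\rho(\ell)\}^2$. Both the constant and the exponent in Corollary 1 are therefore attained. In this sense the white Gaussian design is least favorable among the predetermined designs covered there.

### 4.3 Joint Penalty over Equations

Call S2–S4 a *pass*. Further passes start from the residuals of the preceding one.

**Theorem 3 (What the algorithm selects).** Assume (A1)–(A4). In pass $m=1$,
$$\max_{j,k}\big|\hat\Psi_{jk}/\Psi-\rho(\ell_{m-1})\big|\to0,\qquad q^2/(2L)\to\gamma+\theta .$$
Hence Theorem 2 applies to the output, with level
$$\ell_m=c^2(\gamma+\theta)\,\rho(\ell_{m-1})^2 .\tag{3}$$
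If $b_n=n^{o(1)}$, the same holds for every fixed $m$. For separate penalties, replace $\theta$ by $0$.

**Comment 4.2.** The recursion (3) does not involve $f_X$, $f_\varepsilon$ or $\Sigma$. It does not involve the dependence between equations either, because S3 draws separate multipliers for each equation.

For $\gamma>1$, put $G=c^2(\gamma+\theta)/(\gamma-1)$. If $G>1$, which is always so when $c\ge1$, then
$$\ell_m=\min\{G^m\ell_0,\ c^2(\gamma+\theta)\},\qquad m\ge1 .$$
Finitely many passes then undo any pilot. If $G<1$, then $\ell_m=G^{m-1}\ell_1$, and iteration drives the level to zero.

### 4.4 Coverage of the Multiplier Block Bootstrap

Correct coverage requires loadings with relative error $o(1/L)$, which is finer than Theorem 3. Define
$$\chi=\frac{\langle f_X^2f_\varepsilon\rangle}{\langle f_Xf_\varepsilon\rangle},\qquad\nu_n=\frac{2\chi Ka_n^2\bar\Phi(a_n)}{n}.$$
Let $W$ be the Lambert function, so that $W(\nu)e^{W(\nu)}=\nu$, with $W(\infty)=\infty$.

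**Theorem 4 (The critical window).** Assume (A1)–(A4), $\Sigma=I$, and errors independent across equations. If $\nu_n\to\nu\in[0,\infty]$, then in the first pass
$$a_n^2(1-\hat\Psi_{jk}/\Psi)\to W(\nu)\quad\text{uniformly in }j,k,$$
and
$$\mathrm P\Big(\max_{j,k}|S_{jk}|/\hat\Psi_{jk}\le q\Big)\to(1-\alpha)^{\exp\{(\gamma+\theta)W(\nu)/(c'^2\gamma)\}} .\tag{4}$$
The coverage tends to $1-\alpha$ if and only if $K^{1-c'^2}(\log K)^{(1+c'^2)/2}=o(n)$.

**Comment 4.3.** Persistence in the regressors can bring the failure forward. With white errors and AR(1) regressors with coefficient $\phi$, we have $\chi=(1+\phi^2)/(1-\phi^2)$.

### 4.5 Autoregressive Coefficients and De-biasing

Given an instrument $\hat v_{j,t}$, CHHW's least squares de-biased estimator of the own-lag coefficient in Example 2 is
$$\hat\beta_{jj}^{[2]}=\hat\beta_{jj}+\mathrm E_n(\hat v_{j,t}r_{j,t})/\mathrm E_n(\hat v_{j,t}Y_{j,t-1}).$$
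The ideal instrument is $Y_{j,t-1}$ itself.

**Theorem 5 (Attenuation).** Consider Example 2 under (A3). Suppose the thresholds with $k\ne j$ have level $\ell$, and $\max_j\mu_{jj}=o_P(\sqrt n)$. Then $\max_j|\hat\beta_{jj}-\phi_*|\to0$, where $\phi_*\in(0,\phi]$ is given by
$$\frac{\phi_*^2}{1-\phi_*^2}=\rho(\ell)^2\,\frac{\phi^2}{1-\phi^2}.\tag{5}$$
The de-biased estimators have the same limit whenever $\max_j\mathrm E_n(\hat v_{j,t}-Y_{j,t-1})^2\to0$. Under (A4), the thresholds of the first pass satisfy the hypotheses with the level $\ell_1$ of Theorem 3.

**Comment 4.4.** When $\ell<\gamma-1$, any interval of vanishing length around such a $\hat\beta_{jj}^{[2]}$ has limiting coverage zero. This happens although each equation has one nonzero coefficient and Gaussian errors.

## 5 Implications for the Suggested Constants

Take $c'=0.5$, $c=1.1$, $J=K$ and $s=n^{o(1)}$. By Theorems 2 and 3, each property below holds after one pass when $\gamma$ is smaller than the listed value, and fails when $\gamma$ is larger.

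| Property | Separate penalties | Joint penalty |
|---|---|---|
| Consistent loadings | $(1-c'^2)^{-1}=4/3$ | $4/3$ |
| Near-oracle rate | $(1-c^2c'^2)^{-1}\approx1.43$ | $(1-2c^2c'^2)^{-1}\approx2.53$ |
| Consistency in prediction norm | $(1-cc')^{-1}\approx2.22$ | $(1-\sqrt2\,cc')^{-1}\approx4.50$ |

By Theorem 5, the last row also gives the boundary for consistency of the own-lag coefficients in Example 2. At $\gamma=2.4$, the joint penalty is near-oracle and separate penalties are inconsistent. The extra $\log J$ in the joint penalty compensates for the pilot's overfit.

With $b_n=n^{o(1)}$, a second joint pass has level $\ell_2\ge(2c^2)^2c'^2\gamma>1.46\gamma$. It is therefore near-oracle for every $\gamma$.

The critical window is reached at moderate sizes. At $n=100$, $K=150$ and $\alpha'=0.1$, which are the dimensions of CHHW's largest simulation, $\nu_n\approx0.39\chi$. For $\chi=1$ this gives $W(\nu_n)/a_n^2\approx0.10$. This figure only evaluates an asymptotic formula and is not a finite-sample guarantee. Whether Theorems 2–5 extend to non-Gaussian regressors is left open.

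# Supplementary Material

## A Detailed Proofs

### A.1 Conventions and Cited Results

We drop $j$ when treating one equation. Let $x$ be the $n\times K$ design divided by $\sqrt n$, with columns $x_k$. The vector $\delta=\sqrt n(\hat\beta-\beta^0)$ minimizes $\frac12|\varepsilon-x\delta|^2+p(\delta)$, where
$$p(\delta)=\sum_k\mu_k\big(|\sqrt n\beta_k^0+\delta_k|-|\sqrt n\beta^0_k|\big)\ \ge\ \sum_k\mu_k|\delta_k|-2|\mu|_\infty\sqrt s\,|\delta| .\tag{6}$$
We have $r=\varepsilon-x\delta$, $x^\top r\in\partial p(\delta)$ and $|\hat\beta-\beta^0|_{pr}^2=|x\delta|^2/n$. The residual is the projection of the response onto $\{u:|x_k^\top u|\le\mu_k\text{ for all }k\}$. Both the residual and the fit are therefore 1-Lipschitz in the response. Put $\psi(u)=(u^\top Ru/n)^{1/2}$.

"With high probability" (w.h.p.) means with probability at least $1-n^{-A}$ for any fixed $A$ and all large $n$. Constants may depend on $A$. Such statements hold simultaneously over polynomially many indices, and in particular over $j$. The symbol $\iota$ denotes a positive constant that may change from line to line.

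We use the following published facts.

**(F1)** A $\Lambda$-Lipschitz function of a standard Gaussian vector is w.h.p. within $O(\Lambda\sqrt L)$ of its mean. If it is nonnegative, the same holds for its root mean square.

**(F2)** Under (A1), $x=R^{1/2}\mathbf G\Sigma^{1/2}/\sqrt n$ for a standard Gaussian matrix $\mathbf G$. Theorem 1 of Raskutti, Wainwright and Yu (2010) states that, with probability $1-O(e^{-\iota n})$,
$$|\mathbf G\Sigma^{1/2}\delta|/\sqrt n\ge\tfrac14|\Sigma^{1/2}\delta|-9\sqrt{(\log K)/n}\,|\delta|_1\quad\text{for all }\delta .$$
Hence $|\delta|\lesssim|x\delta|+\sqrt{L/n}\,|\delta|_1$.

**(F3)** (Thrampoulidis, Oymak and Hassibi, 2015.) For compact domains, continuous $H$, and independent standard Gaussian $\mathbf G,g,h$, let
$$V=\min_u\max_v\{u^\top\mathbf Gv+H(u,v)\},\qquad\tilde V=\min_u\max_v\{|u|h^\top v-|v|g^\top u+H(u,v)\}.$$
Then $\mathrm P(V<z)\le2\mathrm P(\tilde V\le z)$. If the domains are convex and $H$ is convex-concave, then also $\mathrm P(V>z)\le2\mathrm P(\tilde V\ge z)$.

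**(F4)** For a deterministic matrix $Q$ of bounded spectral norm, $\varepsilon^\top Q\varepsilon/n$ is w.h.p. within $O(\sqrt{L/n})$ of its mean, by the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $F$ is continuous and $T$ is Toeplitz with summable coefficients and symbol $f$, then $n^{-1}\mathrm{tr}\{F(R)T\}\to\langle F(f_X)f\rangle$ (Gray, 2006, with polynomial approximation of $F$). Direct summation gives $\mathrm E\psi(\varepsilon)^2=\Psi^2+O(1/n)$. So w.h.p. $|\varepsilon|\lesssim\sqrt n$ and $\psi(\varepsilon)=\Psi+O(\sqrt{L/n})$.

**(F5)** Let two centered Gaussian vectors in $\mathbb R^d$ have covariances that differ entrywise by at most $\Delta$, and let one have unit variances. Their maxima are then within Kolmogorov distance $C\Delta^{1/3}\{1\vee\log(d/\Delta)\}^{2/3}$ (Chernozhukov, Chetverikov and Kato, 2013, Lemma 3.1).

For $\xi\sim\mathrm N(0,\Sigma)$, (F1) on a polynomially fine grid of values of $a$ gives, w.h.p.,
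$$\sup_{a\ge0}\big||\mathrm{soft}(\xi,a)|-d(a)\big|\lesssim\sqrt L,\qquad d(a)^2:=K\,\mathrm E(|\xi_1|-a)_+^2\sim\frac{4K\bar\Phi(a)}{a^2}\quad(a\to\infty).\tag{7}$$
The grid suffices because both functions are decreasing and $\sqrt K$-Lipschitz in $a$.

### A.2 Proofs for Predetermined Regressors

**Proof of Theorem 1.** By scaling take $\sigma=1$. Put $H(\delta)=\varepsilon^\top x\delta-\frac12|x\delta|^2$. Iterated conditioning gives $\mathrm Ee^{H(\delta)}\le1$ for fixed $\delta$. Hence
$$\mathrm E\sum_{\delta\in(a\mathbb Z)^K}e^{H(\delta)-a|\delta|_1/2}\le\{\coth(a^2/4)\}^K .$$
By Markov's inequality, with probability at least $1-\epsilon/J$ we have $H(\delta)\le a|\delta|_1/2+N$ on the whole lattice.

Given any $\delta$, round its coordinates independently to adjacent lattice points, preserving their means. The rounded vector $\tilde\delta$ satisfies $\mathrm E|\tilde\delta|_1=|\delta|_1$ and $\mathrm{Var}\,\tilde\delta_k\le a|\delta_k|$. Averaging over the rounding gives
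$$H(\delta)=\mathrm EH(\tilde\delta)+\tfrac12\sum_k|x_k|^2\,\mathrm{Var}\,\tilde\delta_k\le\bar ma|\delta|_1+N .$$
Let $\delta^*$ maximize $H(\delta)-\bar ma|\delta|_1$, and put $u=\varepsilon-x\delta^*$. The optimality conditions show that $|x^\top u|_\infty\le\bar ma$ and that the maximum equals $\frac12|x\delta^*|^2$. Thus $|\varepsilon-u|^2\le2N$.

Let $\varrho=\min\{1,\mu/(c_0\bar ma)\}$. Replacing $\varepsilon$ by $\varrho u$ moves the LASSO fit by at most
$$|\varepsilon-\varrho u|\le(1-\varrho)|\varepsilon|+\sqrt{2N}.$$
After the replacement all scores are at most $\mu/c_0$, so the new solution $\delta$ satisfies
$$|x\delta|^2\le(\mu/c_0)|\delta|_1+\mu|\delta_T|_1-\mu|\delta_{T^c}|_1 .$$
It therefore lies in the cone defining $\kappa(\bar c)$, and $|x\delta|\le2\mu|T|^{1/2}/\kappa(\bar c)$. Add the two bounds and take a union over $j$. ∎

**Proof of Corollary 1.** Take $\epsilon=1/n$ and $a^2=2\ell'L$, so that $N\lesssim n^{\gamma-\ell'+o(1)}+L$. If $\ell>\gamma-1$, choose $\ell'$ just below $\ell$ and then $c_0$ close to one. The first term of Theorem 1 then vanishes with probability tending to one. Otherwise let $\ell'\downarrow\gamma-1$ and $c_0\downarrow1$ after $n\to\infty$. ∎

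### A.3 Some Useful Lemmas

Assume (A1)–(A3). Thresholds are *admissible* if they lie in $[\sqrt L/C_0,\,C_0\sqrt L]$ for a fixed $C_0$.

**Lemma A.1 (Size and stability).** W.h.p. the following hold for all admissible thresholds.

(a) $|r|\lesssim\sqrt n$, $|\delta|\lesssim\sqrt n$ and $|\delta|_1\lesssim n/\sqrt L$.

(b) Changing the thresholds by relative amounts at most $\eta$ moves $r$ by $O(\sqrt{\eta n})$.

(c) Replacing $\beta^0$ by $0$, with $\varepsilon$ fixed, moves $r$ by $O\{(snL)^{1/4}\}=O(n^{1/2-\iota})$.

**Proof.** Comparison with $\delta=0$ and (6) give
$$\tfrac12|r|^2+\sqrt L\,|\delta|_1/C_0\le\tfrac12|\varepsilon|^2+2C_0\sqrt{sL}\,|\delta| .$$
By (F2), $|\delta|\lesssim\sqrt n+|r|+\sqrt{L/n}\,|\delta|_1$. Since $sL=o(n)$, the resulting terms in $|r|$ and $|\delta|_1$ can be absorbed on the left. This proves (a).

For two convex penalties $p,p'$ with solutions $\delta,\delta'$, strong convexity in the fit gives
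$$|r-r'|^2\le(p-p')(\delta')-(p-p')(\delta).$$
The right side is $O\{\eta\sqrt L(|\delta|_1+|\delta'|_1)\}$ in case (b) and $O\{\sqrt{sL}(|\delta|+|\delta'|)\}$ in case (c). Now apply (a). ∎

Next fix a deterministic admissible threshold $\mu$, common to all $k$. Let $\xi\sim\mathrm N(0,\Sigma)$, $w\sim\mathrm N(0,R/n)$ and $\varepsilon$ be independent. W.h.p. $|w|=1+O(\sqrt{L/n})$. For $\psi\ge0$ define
$$D(\psi)=\max_{|\Sigma^{1/2}v|=1}\{\psi|\xi^\top v|-\mu|v|_1\},\qquad\mathcal C(u)=D\{\psi(u)\}-w^\top u .$$
The function $D$ is convex and nondecreasing, so $\mathcal C$ is convex. We also have
$$M^{-1/2}|\mathrm{soft}(\psi\xi,\mu)|\le D(\psi)_+\le M^{1/2}|\mathrm{soft}(\psi\xi,\mu)| .\tag{8}$$
The lower bound follows by taking $v$ proportional to $\mathrm{soft}(\psi\xi,\mu)$, and the upper bound by Cauchy–Schwarz. Call $u$ *feasible* if $\mathcal C(u)\le0$, and let $\tilde u$ be the feasible point nearest to $\varepsilon$.

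**Lemma A.2 (Auxiliary problem).** W.h.p. $|\tilde u|_\infty\lesssim\sqrt L$. If a set $\mathcal A$ depends only on $\varepsilon$ and $\tilde u\in\mathcal A$ w.h.p., then $\mathrm{dist}(r,\mathcal A)\lesssim n^{1/2-\iota}$ w.h.p.

**Proof.** *Step 1: the form of $\tilde u$.* Since $\mathcal C(0)<0$, we have $|\tilde u|\le|\varepsilon|$. There is a Lagrange multiplier $\varpi\ge0$ such that, for all $u$,
$$\tfrac12|\varepsilon-u|^2+\varpi\,\mathcal C(u)\ge\tfrac12|\varepsilon-\tilde u|^2+\tfrac12|u-\tilde u|^2 .\tag{9}$$
Take $u_0=c_1\sqrt n\,w$. As $|\xi|_\infty\lesssim\sqrt L$, a small constant $c_1$ makes $\psi(u_0)|\xi|_\infty\le\mu$. Then $\mathcal C(u_0)\le-c_1\sqrt n|w|^2$, and (9) at $u_0$ gives $\varpi\lesssim\sqrt n$.

Unless $\varepsilon=0$, we have $\tilde u\ne0$, and the gradient of $\psi$ there is a positive multiple of $R\tilde u$. Since $D$ is nondecreasing, stationarity reads
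$$\tilde u=(I+\tilde\tau R)^{-1}(\varepsilon+\varpi w)\quad\text{for some }\tilde\tau\ge0 .$$
For each fixed $\tau'\ge0$, the coordinates of $(I+\tau'R)^{-1}\varepsilon$ and $(I+\tau'R)^{-1}\sqrt n\,w$ are uniformly sub-Gaussian. The matrix $(I+\tau'R)^{-1}$ is $M$-Lipschitz in $\tau'$ and has norm at most $M/\tau'$. A grid of mesh $1/n$ on $[0,n]$ therefore bounds all these coordinates by $O(\sqrt L)$, uniformly in $\tau'\ge0$. This proves the first claim.

*Step 2: comparison.* By Lemma A.1(c) we may take $\beta^0=0$. Condition on $\varepsilon$ with $|\varepsilon|\lesssim\sqrt n$. Put $B=\sqrt nL$, $\mathcal U=\{u:|u|\le|\varepsilon|\}$ and
$$F(u)=\tfrac12|\varepsilon-u|^2+\max_{|\Sigma^{1/2}v|\le B}\{u^\top xv-\mu|v|_1\}.$$
We have $r\in\mathcal U$ and $F(r)=\frac12|\varepsilon-r|^2$. By Lemma A.1(a), the choice $v=\delta$ is allowed w.h.p. Since $\mu|\delta|_1=r^\top x\delta$, it gives $F(u)\ge F(r)+\frac12|u-r|^2$. So $r$ minimizes $F$.

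In the variables $R^{1/2}u/\sqrt n$ and $\Sigma^{1/2}v$, the comparison process of (F3) is
$$\tilde F(u)=\tfrac12|\varepsilon-u|^2+B\,\mathcal C(u)_+ .$$
When $\varpi\le B$, (9) gives $\tilde F(u)\ge\tilde F(\tilde u)+\frac12|u-\tilde u|^2$. The value $\min_{\mathcal U}\tilde F$ is $O(B)$-Lipschitz in the underlying Gaussian vectors. It is therefore w.h.p. within $\Delta=BL$ of its conditional mean $V_0$.

Let $\mathcal U'=\{u\in\mathcal U:\mathrm{dist}(u,\mathcal A)\ge4\sqrt\Delta\}$. W.h.p. $\min_{\mathcal U'}\tilde F\ge V_0+7\Delta$. The two parts of (F3) now give, w.h.p.,
$$\min_{\mathcal U'}F\ge V_0+3\Delta,\qquad\min_{\mathcal U}F\le V_0+2\Delta .$$
Hence $r\notin\mathcal U'$. Finally, $4\sqrt\Delta=4n^{1/4}L$. ∎

**Lemma A.3 (The filter).** Let $\mu=\Psi\sqrt{2\ell L}$ and $r^*=(I+\tau R)^{-1}\varepsilon$, with $\tau$ as in (1). For each fixed $\eta>0$, w.h.p. $|r-r^*|\le\eta\sqrt n$.

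**Proof.** By Lemma A.2 it suffices to treat $\tilde u$. Write $\rho=\rho(\ell)$, and note that $\ell/\rho^2=\max(\ell,\gamma-1)$. By (F4), $\psi(r^*)=\rho\Psi+o(1)$ w.h.p. For small fixed $\eta$ put
$$u_1=(1-\eta)r^*+\sqrt n\,w/L .$$
Then $\psi(u_1)\le(1-\eta/2)\rho\Psi$, and (7)–(8) give $D\{\psi(u_1)\}\le n^{1/2-\iota}$. By independence $w^\top r^*=O(\sqrt L)$, so $w^\top u_1\ge\sqrt n/(2L)$. Thus $u_1$ is feasible and
$$|\varepsilon-\tilde u|^2\le|\varepsilon-r^*|^2+C\eta n ,\tag{10}$$
where $C$ does not depend on $\eta$. This settles the case $\tau=0$.

If $\tau>0$, then $\ell/\rho^2=\gamma-1$, and (7)–(8) give $D\{(1+\eta)\rho\Psi\}\ge n^{1/2+\iota}$. Since $w^\top\tilde u\lesssim\sqrt n$, feasibility forces $\psi(\tilde u)\le(1+\eta)\rho\Psi$. So $u_2=\tilde u/(1+2\eta)$ lies in the ellipsoid $\{u:\psi(u)\le\psi(r^*)\}$. The projection of $\varepsilon$ onto this ellipsoid is $r^*$, because $\varepsilon-r^*=\tau Rr^*$. By (10),
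$$|u_2-r^*|^2\le|\varepsilon-u_2|^2-|\varepsilon-r^*|^2\lesssim\eta n .$$
As $\eta$ is arbitrary, the lemma follows. ∎

Let $\bar R$ be the block diagonal part of $R$ with respect to the blocks $I_i$, and let $\hat\Gamma_{kk'}=\sum_iU_{k,i}U_{k',i}$.

**Lemma A.4 (Block covariances).** Assume also (A4). For a deterministic admissible common threshold, w.h.p. and uniformly in $k,k'$,
$$\hat\Gamma_{kk'}=\Sigma_{kk'}\,r^\top\bar Rr/n+O(n^{-\iota}),\qquad r^\top\bar Rr/n=\psi(r)^2+o(1/L).\tag{11}$$
Both statements persist, with a smaller $\iota$, if $r$ is perturbed by any vector $e$ with $b_nL|e|^2/n\le n^{-\iota}$.

**Proof.** By Lemma A.2, $r$ is within $O(n^{1/2-\iota})$ of a vector whose maximum norm is $O(\sqrt L)$. The absolute entries of $R-\bar R$ sum to at most $l_n\sum_h|hR_h|$. So the error in the second statement is $O(L/b_n+n^{-\iota})=o(1/L)$. The same approximation gives
$$\max_i|r_{I_i}|\lesssim n^{1/2-\iota}.\tag{12}$$

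By polarization, it suffices to study $v^\top\hat\Gamma v$ when $v$ is a coordinate vector or a sum of two. The difficulty is that $r$ depends on $xv$. Put $\bar v=\Sigma v/(v^\top\Sigma v)$, so that $x-xv\bar v^\top$ is independent of $xv$. Let $z$ be an independent copy of $xv$, and set
$$x'=x+(z-xv)\bar v^\top .$$
Then $x'$ has the law of $x$, is independent of $xv$, and satisfies $x'v=z$. Let $(\delta',r')$ be the solution for $x'$ with the same $\varepsilon$ and $p$. Monotonicity of $\partial p$ gives $(x^\top r-x'^\top r')^\top(\delta-\delta')\ge0$. Adding this quantity to $|r-r'|^2=(r-r')^\top(x'\delta'-x\delta)$ yields
$$|r-r'|^2\le r^\top(z-xv)\,\bar v^\top\delta'-r'^\top(z-xv)\,\bar v^\top\delta .$$
The optimality conditions bound $|r^\top xv|$ and $|r'^\top z|$ by $2\mu$. Independence bounds $|r^\top z|$ and $|r'^\top xv|$ by $O(\sqrt L)$. With Lemma A.1(a), we obtain $|r-r'|^2\lesssim\sqrt{nL}$.

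As a function of the residual, $(v^\top\hat\Gamma v)^{1/2}$ is a seminorm. Since $\max_t|X_t^\top v|\lesssim\sqrt L$, Cauchy–Schwarz bounds its value at $e$ by $C(b_nL/n)^{1/2}|e|$. This proves the perturbation claim. By (A4), it also lets us replace $r$ by $r'$ at a cost $O(n^{-\iota})$.

Given $r'$, the seminorm is a Lipschitz function of the Gaussian series $(X_t^\top v)_t$, with constant $\max_i|r'_{I_i}|/\sqrt n$. This constant is $O(n^{-\iota})$ by (12) applied to $r'$. The mean square of the seminorm is $v^\top\Sigma v\cdot r'^\top\bar Rr'/n$. Apply (F1) and replace $r'$ by $r$. ∎

**Lemma A.5 (Gaussian maxima).** Let $(Z_{jk})$ be centered Gaussian with covariances $1\{j=j'\}\Sigma_{kk'}+O(n^{-\iota})$. Then $\max_{j,k}|Z_{jk}|/\sqrt{2\log(JK)}\to1$. If $\Sigma=I$, then
$$\sup_{z\ge0}\big|\mathrm P(\max_{j,k}|Z_{jk}|\le z)-\{1-2\bar\Phi(z)\}^{JK}\big|\to0 .$$

**Proof.** By (F5), applied to $(Z,-Z)$, we may drop the $O(n^{-\iota})$ term. This gives the second claim. A union bound gives the upper half of the first.

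For the lower half, fix $\eta\in(0,1)$. Since $\sum_{k'}\Sigma_{kk'}^2\le M^2$, greedy selection yields at least $K\eta^2/M^2$ columns whose pairwise correlations are at most $\eta$. Slepian's inequality, against an equicorrelated vector, then bounds the maximum below by $\{\sqrt{1-\eta}-o_P(1)\}\sqrt{2\log(JK)}$. ∎

### A.4 Proofs of Theorems 2–5

**Proof of Theorem 2.** Lemmas A.3 and A.1(b) give (2). Part (iii) follows by (F4).

For the rates, put $S=x^\top\varepsilon$ and $\mu(\ell')=\Psi\sqrt{2\ell'L}$. Given $\varepsilon$, we have $S\sim\mathrm N(0,\psi(\varepsilon)^2\Sigma)$. By (7), for each fixed $\ell'>0$, w.h.p.
$$|\mathrm{soft}(S,\mu(\ell'))|=n^{(\gamma-\ell')/2+o(1)}+O(\sqrt L).\tag{13}$$

*Upper bounds.* Let $\max(\gamma-1,0)<\ell'<\ell$. From $\frac12|x\delta|^2\le S^\top\delta-p(\delta)$ and (6),
$$\tfrac12|x\delta|^2+\iota\sqrt L\,|\delta|_1\le A_n|\delta|,\qquad A_n=|\mathrm{soft}(S,\mu(\ell'))|+C\sqrt{sL}.$$
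Here $A_n=o(\sqrt n)$. Inserting (F2) and absorbing the $\ell_1$ term gives $|x\delta|\lesssim A_n$. Taking $\ell'$ close to $\ell$ proves (i) and the upper bound in (ii). At $\ell=\gamma-1$, the upper bound follows from Lemma A.1(a) instead.

*Lower bound in (ii).* Let $\ell<\ell'<\ell''<\gamma$ and $v=\mathrm{soft}(S,\mu(\ell''))$. Since $|x^\top r|_\infty\le\mu(\ell'')$,
$$|v|^2=S^\top v-\mu(\ell'')|v|_1\le|xv|\,|x\delta| .$$
Given $\varepsilon$, Gaussian regression gives $x=R\varepsilon S^\top/(\varepsilon^\top R\varepsilon)+x^\perp$. The matrix $x^\perp$ is independent of $S$, and its covariance is at most that of $x$. Hence w.h.p. $|xv|\lesssim|v|+S^\top v/\sqrt n$.

On the support of $v$ we have $|S_k|\lesssim|S_k|-\mu(\ell')$. So $S^\top v\lesssim|v|\,|\mathrm{soft}(S,\mu(\ell'))|=o(\sqrt n)|v|$. It follows that $|x\delta|\gtrsim|v|$. Use (13) and let $\ell''\downarrow\ell$. ∎

**Proof of Theorem 3.** By (2) and (F4), the pilot residuals satisfy $\psi(r_j)\to\rho(\ell_0)\Psi$ uniformly in $j$. Lemma A.4 gives the limit of the loadings. It also shows that, given the data, the standardized bootstrap scores satisfy the hypothesis of Lemma A.5. Hence $q^2/(2L)\to\gamma+\theta$. For separate penalties, apply that lemma with $J=1$.

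For later passes we use induction. Suppose the current thresholds have level $\ell_m$, and within each equation they agree up to a factor $1+O(n^{-\iota})$. By (11) this holds for $m=1$. Lemma A.4 holds simultaneously on a grid of admissible common thresholds of mesh $1/n$. By Lemma A.1(b), each current residual is within $O(n^{1/2-\iota})$ of the residual at a grid point. Since $b_n=n^{o(1)}$, the perturbation clause of Lemma A.4 gives (11) for the current residuals. The argument of the first paragraph then applies with $\ell_m$ in place of $\ell_0$, and (11) also renews the induction hypothesis. ∎

**Proof of Theorem 4.** Take $\mu=\Psi a_n$ and define
$$\epsilon_n=\Psi\sqrt n/a_n^2,\qquad y(u)=a_n^2\{1-\psi(u)/\Psi\}.$$
Write $u=\varepsilon-\epsilon_nz$, and let $\tilde z,\tilde y$ correspond to $\tilde u$. The estimates in Steps 1 and 2 hold w.h.p.

*Step 1: the constraint.* For $\Sigma=I$, we have $D(\psi)_+=|\mathrm{soft}(\psi\xi,\mu)|$ and $D\ge-\mu$. By (7), $D(\psi)=\psi\,d(\mu/\psi)+O(\sqrt L)$ for bounded $\psi>0$. If $y=y(u)$ is bounded, then $\{\mu/\psi(u)\}^2=a_n^2+2y+o(1)$. Therefore
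$$D\{\psi(u)\}/\epsilon_n=\{1+o(1)\}(2\nu_ne^{-y}/\chi)^{1/2}+o(1).\tag{14}$$
Also $w^\top u/\epsilon_n=-w^\top z+o(1)$ for all $z$.

Let $y'=\log(1+\nu_n)$, which is $O(L)$, and consider
$$u_1=\frac{\varepsilon}{1+y'/a_n^2}+\big(1+\sqrt{2/\chi}\big)\epsilon_nw .$$
We have $\psi(u_1)=\Psi\{1+O(L^{-2})\}/(1+y'/a_n^2)$, and hence $\{\mu/\psi(u_1)\}^2\ge a_n^2+2y'-o(1)$. This gives $D\{\psi(u_1)\}/\epsilon_n\le\sqrt{2/\chi}+o(1)$, so $u_1$ is feasible. Consequently
$$|\tilde z|\lesssim1+\log(1+\nu_n).\tag{15}$$

*Step 2: the limit of $\tilde y$.* Suppose $\nu=\infty$. If $\tilde y\le y_0$ for a fixed $y_0$, then monotonicity of $D$, (14) and feasibility give $|\tilde z|\gtrsim\sqrt{\nu_n}$. This contradicts (15), so $\tilde y\to\infty$.

Suppose $\nu<\infty$, so that $\tilde z$ is bounded. Put $v=R\varepsilon/(\Psi\sqrt n)$. Then $|v|^2\to\chi$, $|w|\to1$ and $v^\top w\to0$. Expanding $\psi^2$ gives $y(u)=v^\top z+o(1)$, uniformly over bounded $z$. By feasibility and (14),
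$$|\tilde z|^2\ge\frac{(v^\top\tilde z)^2}{\chi}+(w^\top\tilde z)^2-o(1)\ge\frac{\tilde y^2+2\nu e^{-\tilde y}}{\chi}-o(1).$$
Conversely, for any fixed $y$ and $\eta>0$, the point
$$z=yv/\chi-\{(2\nu e^{-y}/\chi)^{1/2}+\eta\}w$$
is feasible for large $n$. Since $\tilde z$ has the least norm among feasible points, $\tilde y$ asymptotically minimizes the strongly convex function $y^2+2\nu e^{-y}$. Its minimizer is $W(\nu)$.

Lemma A.2 transfers these conclusions from $\tilde u$ to $r$, because a displacement of $O(n^{1/2-\iota})$ changes $y(\cdot)$ by $o(1)$. Lemma A.4 then gives the claim on the loadings.

*Step 3: coverage.* Define $z_n$ by $2JK\bar\Phi(z_n)=-\log(1-\alpha)$. Lemma A.5 gives $q=z_n+o_P(1/z_n)$. Given the errors, the $S_{jk}/\Psi$ are Gaussian with covariances
$$1\{k=k'\}\,\varepsilon_j^\top R\varepsilon_{j'}/(n\Psi^2)=1\{j=j',k=k'\}+O(\sqrt{L/n}).$$
So Lemma A.5 applies to them too. Since $z_n^2/a_n^2\to(\gamma+\theta)/(c'^2\gamma)$, for fixed $y$ we get
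$$\mathrm P\big\{\max_{j,k}|S_{jk}|/\Psi\le z_n(1-y/a_n^2)\big\}\to(1-\alpha)^{\exp\{(\gamma+\theta)y/(c'^2\gamma)\}}.$$
Sandwiching with $y=W(\nu)\pm\eta$ proves (4) for finite $\nu$. For $\nu=\infty$, let $y\to\infty$.

Finally, the normal tail expansion gives $\nu_n\asymp K^{1-c'^2}(\log K)^{(1+c'^2)/2}/n$. The equivalence follows by passing to subsequences. ∎

**Proof of Theorem 5.** Fix $j$, and write $Y$ and $Y_-$ for the response and its lag. Put $f=(1-\phi^2)/|1-\phi e^{i\omega}|^2$. For $\varphi\in\mathbb R$, let $r_\varphi$ be the residual of the LASSO of $Y-\varphi Y_-$ on the other $K-1$ regressors. The full residual is $r_{\hat\varphi}$, where $\hat\varphi=\hat\beta_{jj}$.

Projections are monotone maps, so $h_n(\varphi)=Y_-^\top r_\varphi/n$ is nonincreasing. The optimality condition for the own lag gives
$$|h_n(\hat\varphi)|\le\mu_{jj}/\sqrt n\to0 .\tag{16}$$

For fixed $\varphi$, the reduced problem satisfies (A1) and (A2), with $f_X=f$, $f_\varepsilon=f|1-\varphi e^{i\omega}|^2$ and zero coefficients. Let $\tau(\varphi)$ be the smallest $\tau\ge0$ such that
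$$H(\varphi,\tau):=\Big\langle\frac{f^2|1-\varphi e^{i\omega}|^2}{(1+\tau f)^2}\Big\rangle\le\frac{\ell\Psi^2}{(\gamma-1)_+},$$
where the right side is infinite if $\gamma\le1$. Lemmas A.3 and A.1(b) and (F4) give, uniformly in $j$,
$$h_n(\varphi)\to h(\varphi)=\Big\langle\frac{f\,(\cos\omega-\varphi)}{1+\tau(\varphi)f}\Big\rangle,\qquad\psi(r_\varphi)^2\to H\{\varphi,\tau(\varphi)\}.$$
The function $h$ is continuous, and $h(-1)>0>h(1)$.

To find its zeros, define $\phi_\tau\in(0,\phi]$ by $\phi(\phi_\tau+1/\phi_\tau)=1+\phi^2+\tau(1-\phi^2)$. Then
$$\frac f{1+\tau f}=\frac{(1-\phi^2)\,\phi_\tau/\phi}{|1-\phi_\tau e^{i\omega}|^2}.$$
This is an AR(1) spectrum with first autocorrelation $\phi_\tau$. So any zero of $h$ satisfies $\varphi=\phi_{\tau(\varphi)}$, and at such a point
$$H\{\varphi,\tau(\varphi)\}=\Psi^2\,\frac{\varphi^2/(1-\varphi^2)}{\phi^2/(1-\phi^2)} .$$
There are two cases. If $\tau(\varphi)=0$, then $\varphi=\phi$ and $\ell\ge\gamma-1$. If $\tau(\varphi)>0$, then $\varphi<\phi$ and $H=\ell\Psi^2/(\gamma-1)<\Psi^2$. In both cases $H=\rho(\ell)^2\Psi^2$, so the only zero is $\phi_*$.

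Convergence of $h_n$ at $\phi_*\pm\eta$, monotonicity and (16) now give $\hat\varphi\to\phi_*$. The de-biasing correction tends to zero by (16), Cauchy–Schwarz and $|r|\le|Y-\hat\varphi Y_-|\lesssim\sqrt n$.

It remains to find the level of the first pass. For the pilot, $|r_{\hat\varphi}-r_{\phi_*}|\le|\hat\varphi-\phi_*|\,|Y_-|$, so $\psi(r)\to\rho(\ell_0)\Psi$. The constants in Lemma A.4 are uniform in $\varphi\in[-1,1]$, since they depend on the errors only through upper bounds on $\sum_h|\pi_h|$ and on the sub-Gaussian norm. Apply that lemma on a grid in $\varphi$ of mesh $1/n$, and use its perturbation clause. This gives (11) for $k,k'\ne j$.

The own-lag bootstrap scores add only $J$ standard normal variables, which the union bound in Lemma A.5 covers. As in the proof of Theorem 3, the new thresholds with $k\ne j$ therefore have level $\ell_1$. Finally, Cauchy–Schwarz gives $\hat\Psi_{jj}^2\lesssim b_nL$, so $\max_j\mu_{jj}=o_P(\sqrt n)$. ∎
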